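# Vertex covering on finitely connected random graphs: a sharp threshold at $c=e$ for the worst-start solution time of constant-temperature Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber algorithm for the minimum vertex cover problem on Poissonian random graphs with $N$ vertices and fixed mean connectivity $c$. For $c<e$ we prove that, with high probability, it finds an exact minimum cover in polynomial time from every initial state. This holds both at a suitable temperature of order $1/\log N$ and under a cooling schedule that does not depend on $N$. For every $c>e$ we prove that, with high probability, each constant temperature has an initial state from which the algorithm needs time at least $\exp(N^{1/2-o(1)})$. The obstruction is entropic: the numbers of covers of two consecutive sizes differ by at least this factor, whereas for $c<e$ no such jump is more than polynomial. The lower bound therefore extends to Metropolis chains with arbitrary symmetric proposals. It does not cover cooling schedules or prescribed initial states, and the point $c=e$ is left open.

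## 1. Introduction

Vertex covering on Poissonian random graphs is one of the standard meeting points of spin glass theory and computational complexity. Weigt and Hartmann [1, 2] calculated the size of a minimum cover within the replica symmetric (RS) ansatz, and found that the ansatz breaks down at mean connectivity $c=e$. The same value limits the success of leaf removal [3, 4], and numerical work places the onset of ground state clustering there [5]. It is natural to ask whether a physical dynamics, which knows nothing about leaves and responds only to energy differences, also changes its behaviour at this point.

Mozeika and Coolen [6] studied such a dynamics, the Glauber algorithm with stepwise cooling, by dynamical replica theory. Their equations reproduced simulations very accurately. Yet both theory and simulations ended slightly above the minimum cover size, even for $c<e$. They suggested that the equilibration time diverges with $N$ already in the RS region, so that the limits $N\to\infty$ and $t\to\infty$ do not commute. This leaves open for which $c$ the algorithm can solve the problem in reasonable time.

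The rigorous results known to us concern other regimes. Hajek's theorem [7] gives convergence of slow annealing on a fixed graph, with no polynomial time bound. Rapid mixing on sparse random graphs has been proved at bounded fugacity [8, 9], where minimum covers have exponentially small weight. Coja-Oghlan and Efthymiou [10] proved slow mixing of the Metropolis process when $c$ is a sufficiently large constant. Chen, Mikulincer, Reichman and Wein [11] showed that annealing can fail to find the exact optimum in polynomial time even on trees, so the success of leaf removal does not by itself settle the question. They also proved an approximation guarantee for forests, which Skachkov and Dorn [12] extended to minor-free graphs.

In this paper we show that $c=e$ is the threshold for exact solution in polynomial time, at constant temperature and from the worst initial state. Below $e$ we also treat cooling. A sufficiently slow schedule, independent of $N$, removes the gap seen in [6], and for the cover size the two limits then commute.

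The harder part is the lower bound, which must hold immediately above $e$, where we have no description of the optimal covers. Krzakala and Martin [13] argued heuristically that, in spin glasses with discrete energies, different valleys have entropies that differ by order $\sqrt N$. We prove a consequence of this picture for every $c>e$: at inverse temperature $o(\sqrt N)$ the Gibbs measure still lies an unbounded number of levels above the ground state. The proof shows that otherwise the graph would carry an optimal RS solution, possibly with fractional cavity fields, and then excludes all such solutions.

Section 2 defines the model and states the results. Section 3 treats $c<e$. In section 4 we derive the RS equations from the assumption that the Gibbs measure stays near the ground state energy, and in section 5 we show that this leads to a contradiction for $c>e$. Section 6 deduces the dynamical lower bound, and section 7 discusses what remains open. Two calculations are deferred to appendices.

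## 2. Model definitions and main results

Let $G$ be the random graph on $N$ vertices in which each edge is present independently with probability $c/N$. We write "whp" for "with probability tending to one as $N\to\infty$", and $\partial v$ for the set of neighbours of $v$. The letter $C$ denotes constants independent of $N$.

A state is a set $I$ of *uncovered* vertices, and $e(I)$ is the number of edges inside $I$. The complement of $I$ is a vertex cover exactly when $I$ is an independent set. Let $\alpha=\alpha(G)$ be the largest size of such a set. For $c<e$ it is known [1, 3, 4] that, in probability,
$$1-\frac{\alpha}{N}\to x_c(c)=1-\frac{2W+W^2}{2c},\qquad We^W=c .$$

We fix $J\in(1,\infty]$ and use the Hamiltonian
$$H(I)=J\,e(I)-|I| .$$
Up to a constant factor this is the Hamiltonian of [6], whose simulations correspond to $J=1/0.99$. For $J=\infty$ only independent sets are allowed, which gives the hard-core model. Since $|I|\le\alpha+e(I)$, the ground states are precisely the complements of the minimum covers. We measure the distance from a solution by the integer
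$$\mathcal E(I)=e(I)+(\alpha-|I|)_+ .$$
It lies between two positive constant multiples of $H(I)+\alpha$, and it bounds $\big||I|-\alpha\big|$.

Let $I^i$ be the state $I$ with vertex $i$ flipped. In the Glauber dynamics $(I_t)$ at inverse temperature $\beta$, this flip occurs at rate
$$w_i(I)=\big(1+e^{\beta[H(I^i)-H(I)]}\big)^{-1}.$$
Time is thus measured in updates per vertex. The *staged schedule* with parameter $b$ runs the dynamics at $\beta=k$ for a time $e^{bk}$, for $k=1,2,\dots$ in turn.

**Theorem 1.** *Let $0<c<e$. There are constants $a,b,C>0$ and random variables $\Lambda=\Lambda(G)\ge1$, bounded in probability, such that whp the following hold for every initial state. Expectations and probabilities refer to the dynamics.*

*(i) At any constant $\beta\ge1$ and for all $t\ge e^{bd}$ with $d=\beta$,*
$$\frac1t\int_0^t\mathbb E\,\mathcal E(I_s)\,ds\le\Lambda Ne^{-a\beta}.$$

*(ii) At $\beta=(3/a)\log N$, and also under the staged schedule, the dynamics visits a ground state by time $N^C$ with probability at least $1-1/N$.*

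*(iii) Under the staged schedule, $\mathbb E\,\mathcal E(I_t)\le C\Lambda N/\log t$ for all $t\ge2$.*

By (iii), the covered fraction tends to $x_c(c)$ and the density of uncovered edges tends to zero, in either order of the limits $N\to\infty$ and $t\to\infty$.

**Theorem 2.** *Let $c>e$, let $K\ge0$ be fixed, and let $0\le L=o(\sqrt N)$. Whp, for every $\beta\in[0,\infty)$ there is an initial state from which the dynamics at constant $\beta$ reaches the set $\{H\le-\alpha+K\}$ by time $e^L$ with probability at most $e^{-L}$. The same holds for every Metropolis chain for $H$ with a symmetric proposal kernel, local or not.*

Here $\beta$ and the proposal kernel may depend on the graph. Behind Theorem 2 lies a transition in the density of states. Let $i_k$ be the number of independent sets of size $k$, and put $\rho(G)=\max_{1\le k\le\alpha}i_{k-1}/i_k$.

**Theorem 3.** *If $0<c<e$, then $\rho(G)\le N^C$ whp. If $c>e$ and $L=o(\sqrt N)$, then $\rho(G)\ge e^L$ whp.*

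## 3. Analysis of the dynamics for $c<e$

### 3.1. Leaf removal and cells

One round of leaf removal acts as follows. For every vertex $u$ adjacent to a leaf (a vertex of degree one) of the current graph, choose one such leaf $v$ and delete both. We call $u$ the *support* of $v$. In a component consisting of a single edge, only one end is regarded as a leaf. Let $G_r$ be the graph left after $r$ rounds.

The *cells* of $G$ are the deleted pairs and the components of $G_r$. Let $I^*$ consist of the deleted leaves together with a maximum independent set of each component of $G_r$. If a vertex of $I^*$ has a neighbour in another cell, that neighbour is a support deleted earlier. Hence $I^*$ is independent. It is maximum within each cell, so $\alpha=\sum_Q\alpha(Q)$, where the sum is over cells.

For a cell $Q$, let $B(Q)$ be the set of vertices within distance $2r$ of $Q$. Put $\mathrm{vol}(S)=\sum_{v\in S}(1+\deg v)$, and let $m(Q)$ be the volume of the set of vertices within distance $4r$ of $Q$.

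**Lemma 4.** *For $c<e$ there are constants $r,K_0\ge1$ and $\theta>0$ such that $\Lambda_0=N^{-1}\sum_Qe^{\theta m(Q)}$ is bounded in probability, and whp every graph $G[B(Q)]$ has at most $K_0$ independent cycles.*

The proof is in Appendix A. For the rest of this section we assume that the cycle bound holds and that $G$ has at most $cN$ edges.

Call $Q$ *defective* in the state $I$ if $I\cap B(Q)$ contains an edge or $|I\cap Q|<\alpha(Q)$. Then
$$\mathcal E(I)\le\sum_{Q\text{ defective}}m(Q).\tag{1}$$
The next lemma repairs a defect across a bounded energy barrier. It uses the reconfiguration argument for forests of de Berg, Jansen and Mukherjee [14]. Put $g=\min(1,J-1)$.

**Lemma 5.** *If $Q$ is defective in $I$, there is a sequence of flips of distinct vertices of $B(Q)$ along which $H\le H(I)+K_0+1$, and which ends in a state $I'$ with $H(I')\le H(I)-g$. No flip creates an uncovered edge.*

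*Proof.* If $I\cap B(Q)$ contains an edge, remove one of its ends. Otherwise, let $U$ be the smallest union of cells that contains $Q$ and all neighbours of $I^*\cap U$. Each step in forming this closure moves a distance at most two and reaches an earlier round, so $U\subseteq B(Q)$. Put
$$I'=(I\setminus U)\cup(I^*\cap U),\qquad S=I'\setminus I,\qquad T=I\setminus I'.$$
Comparing cell by cell gives $|S|>|T|$. All neighbours of $S$ in $I$ belong to $T$.

First remove at most $K_0$ vertices of $T$, so that the bipartite graph between $S$ and the rest of $T$ is a forest. A forest has fewer edges than vertices, so some vertex of $S$ has at most one neighbour in what remains of $T$. Remove this neighbour (or any remaining vertex of $T$, if there is no such neighbour), and then add the vertex of $S$. Repeat until $T$ is exhausted, and then add the rest of $S$. Each removal raises $H$ by at most one, and each addition lowers it by one. ∎

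### 3.2. Entropy production

We combine Lemma 5 with the decrease of relative entropy, an idea that goes back to Holley [15] and was used for optimization in [16]. A related counting of local improving paths appears in [12].

*Proof of Theorem 1.* Let $\pi\propto e^{-\beta H}$ be the Gibbs measure, and write the law of $I_s$ as $f\pi$. Define
$$\mathcal D_i=\sum_I\pi(I)w_i(I)\Big(\sqrt{f(I^i)}-\sqrt{f(I)}\Big)^2 .$$
Since $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, the entropy relative to $\pi$ decreases at rate at least $2\sum_i\mathcal D_i$. Initially it equals $-\log\pi(I_0)\le C\beta N$. Therefore
$$\int_0^\infty\sum_i\mathcal D_i\,ds\le C\beta N.\tag{2}$$

Put $m=g\beta/2$, and consider a cell with $m(Q)\le m$. For each state $I$ in which $Q$ is defective, take the path of Lemma 5 and use
$$f(I)\le2f(I')+2\Big(\sqrt{f(I)}-\sqrt{f(I')}\Big)^2 .$$
Each end point, and each step $(I'',i)$, belongs to at most $2^m$ of these paths. Moreover $\pi(I)\le e^{-g\beta}\pi(I')$, and $\pi(I)\le2e^{(K_0+1)\beta}\pi(I'')w_i(I'')$ for every step of the path from $I$. The Cauchy–Schwarz inequality now gives
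$$\mathbb P(Q\text{ is defective in }I_s)\le2^{m+1}e^{-g\beta}+m2^{m+2}e^{(K_0+1)\beta}\sum_{i\in B(Q)}\mathcal D_i .$$

A vertex $i\in B(Q)$ lies in at most $m(Q)$ sets $B(Q')$, because each such cell $Q'$ comes within distance $4r$ of $Q$. So (1) yields
$$\mathbb E\,\mathcal E(I_s)\le\sum_{Q:\,m(Q)>m}m(Q)+Nm2^{m+1}e^{-g\beta}+m^32^{m+2}e^{(K_0+1)\beta}\sum_i\mathcal D_i .$$
The first term is at most $C\Lambda_0Ne^{-\theta m/2}$, and the second is at most $CNe^{-m}$. By (2), the average of the third over $[0,t]$ is at most $CNe^{-\beta}$ when $t\ge e^{(K_0+3)\beta}$. This proves (i), with $b=K_0+3$ and $\Lambda=C(1+\Lambda_0)$.

Whp $\Lambda\le N$, and $\mathcal E\ge1$ until a ground state is reached. So (ii) follows from (i), applied at $\beta=(3/a)\log N$ or to stage number $\lceil(3/a)\log N\rceil$.

For (iii), part (i) gives a time in stage $k$ at which $\mathbb EH+\alpha\le C\Lambda Ne^{-ak}$. Within a stage, $\mathbb EH$ minus $\beta^{-1}$ times the Shannon entropy cannot increase, and this entropy lies in $[0,N\log2]$. Hence $\mathbb EH$ rises by at most $2N\log2/k$ up to the end of stage $k+1$. Throughout that stage $\log t\le Ck$, which proves (iii) after the first stage. In the first stage it follows from $\mathcal E\le CN$. ∎

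*Proof of Theorem 3 for $c<e$.* Whp $m(Q)\le C\log N$ for all cells, by Lemma 4. An independent set of size $k-1<\alpha$ has a defective cell $Q$. The path of Lemma 5 passes through an independent set of size $k$ that differs from it only in $B(Q)$. Each set of size $k$ arises in this way from at most $N2^{C\log N}$ sets. ∎

## 4. Cavity analysis for $c>e$

In this section and the next we work with the hard-core model. For a graph $\Gamma$ and $\beta\ge1$, define
$$Z_\beta(\Gamma)=\sum_{I\text{ independent}}e^{\beta|I|},\qquad F_\beta=\beta^{-1}\log Z_\beta,\qquad Y_\beta(\Gamma;T)=F_\beta(\Gamma)-F_\beta(\Gamma-T).$$
Vertices of $T$ outside $\Gamma$ are ignored. We write $\langle\cdot\rangle_\beta$ for Gibbs averages and $p_v(\Gamma)$ for the Gibbs probability that $v\in I$. The *deficit*
$$D_\beta(\Gamma)=\alpha(\Gamma)-2F_{2\beta}(\Gamma)+F_\beta(\Gamma)=\int_1^2\big(\alpha(\Gamma)-\langle|I|\rangle_{s\beta}\big)\,ds$$
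is non-negative and non-increasing in $\beta$. Deleting vertices one at a time gives
$$0\le Y_\beta(\Gamma;T)\le(1+\beta^{-1})|T|\le 2|T|,\qquad|D_\beta(\Gamma)-D_\beta(\Gamma-T)|\le4|T|.\tag{3}$$

**Proposition 6.** *If $c>e$ and $1\le\beta_0=o(\sqrt N)$, then $D_{\beta_0}(G)\to\infty$ in probability.*

Suppose this is false. Then, for some fixed $K$ and along a subsequence of values of $N$,
$$\liminf\mathbb P\big(D_{\beta_0}(G)\le K\big)>0.\tag{4}$$
By monotonicity we may assume that $\beta_0\to\infty$. We will reach a contradiction in section 5.

### 4.1. Choice of the temperature

Choose integers $\ell\to\infty$ so slowly that $2^{\ell^2}\beta_0=o(\sqrt N)$. Let $j$ be uniform on $\{0,\dots,\ell-1\}$ and independent of $G$, and set
$$\beta=2^{j\ell}\beta_0,\qquad\beta'=2^\ell\beta .$$
From now on probabilities include the choice of $j$, and Gibbs probabilities are taken at $\beta$. A bounded deficit forces free energy differences to agree at these two widely separated temperatures.

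**Lemma 7.** *For every graph $\Gamma$, set $T$ and number $K\ge0$,*
$$\mathbb E_j\Big[\mathbf 1\{D_{\beta'}(\Gamma)\le K\}\,\big|Y_\beta(\Gamma;T)-Y_{\beta'}(\Gamma;T)\big|\Big]\le\frac{2K+10|T|}{\ell}.$$

*Proof.* Use the subscript $i$ for inverse temperature $2^i\beta_0$. Put $a_i=|Y_{i+1}-Y_i|$ and
$$\Delta_i=2Y_{i+1}-Y_i=\alpha(\Gamma)-\alpha(\Gamma-T)-D_i(\Gamma)+D_i(\Gamma-T).$$
Let $j_0$ be the first value of $j$ for which the indicator is one, if there is any, and let $i_0=(j_0+1)\ell$. By monotonicity of the deficit and (3),
$$\sum_{i\ge i_0}|\Delta_{i+1}-\Delta_i|\le2K+4|T| .$$
Summing the inequality $2a_{i+1}\le a_i+|\Delta_{i+1}-\Delta_i|$ gives $\sum_{i\ge i_0}a_i\le2K+8|T|$. This bounds the total contribution of all $j>j_0$. The term $j=j_0$ contributes at most $2|T|$. ∎

### 4.2. Entropic perturbations

Fix $M\ge1$, and let $R$ be a random set that contains each vertex independently with probability $M/N$. A *test* $s$ is one of the following events:

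- (a) $\{v\notin I\}$, for a vertex $v$;
- (b) $\{v\in I\}$, for a vertex $v$;
- (c) $\{u\notin I,\ v\notin I\}$, for an edge $uv$.

Its Gibbs probability $q_s(\Gamma)$ equals $1-p_v$, $p_v$ or $1-p_u-p_v$, respectively. Its *cost* $\omega_s(\Gamma)=-\beta^{-1}\log q_s(\Gamma)$ equals
$$Y_\beta(\Gamma;\{v\}),\qquad Y_\beta(\Gamma;\{v\}\cup\partial v)-1,\qquad\text{or}\qquad Y_\beta(\Gamma;\{u,v\}).\tag{5}$$

The next lemma is the central step. It says that, when the deficit is bounded, a typical test that has positive cost after one small perturbation of the graph remains improbable after another.

**Lemma 8.** *Let $G$ have $N$ or $N-1$ vertices and edge probability $c/N$. Let $R'$ be either empty or an independent copy of $R$. For all fixed $K$ and $M$,*
$$\frac1N\,\mathbb E\Big[\mathbf 1\{D_\beta(G)\le K\}\sum_s\omega_s(G-R)\,q_s(G-R')\Big]\to0,$$
*where the sum is over the tests whose vertex or edge avoids $R\cup R'$.*

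The proof finds a random field inside the graph itself, which acts on the entropy only. Its use is in the spirit of Aizenman and Wehr [17].

*Proof.* Split the vertices into two fixed halves $A$ and $B$. By symmetry it suffices to treat the tests whose vertex or edge lies in $B$. Let $s$ be chosen uniformly among these. The costs are bounded by $4+2\deg v$, and degrees have bounded moments. It therefore suffices to prove, for each $\eta>0$, that
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,q_s(G-R')\big]\to0,\qquad\mathcal A=\{D_\beta(G)\le K,\ \omega_s(G-R)\ge\eta\}.\tag{6}$$

*Step 1: the random field.* Fix $k\ge2$. A *tail* is a component of $G[A]$ that is a path $a_1\dots a_{2k}$ with exactly one edge to $B$, this edge being at $a_2$. The other end of that edge is the *anchor*. By the second moment method there is an $\varepsilon>0$ such that whp there are at least $\varepsilon N$ tails, and at least $\varepsilon N$ isolated vertices in $B$.

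Select the first $n=\lfloor\beta\beta'\rfloor=o(N)$ tails, ordered by smallest label. Let $G^\circ$ be $G$ without their anchor edges, with the selected tails and their vertices $a_2$ marked. Moving an anchor changes neither the number of edges nor the set of tails. So, given $G^\circ$ and $j$, the anchors $x_1,\dots,x_n$ are independent and uniform on $B$.

Let $\tilde G$ be obtained by drawing these anchors afresh, with $\tilde G=G$ if there are too few tails. For each $j$, the graph $\tilde G$ has the same law as $G$. A bar will denote the average over the anchors. Whp $R\cup R'$ avoids $s$ and the selected tails, and we assume this below.

A path on $2k$ vertices has $k+1$ maximum independent sets, exactly one of which contains $a_2$. The Gibbs probability $\kappa$ that $a_2\in I$ in the isolated path therefore tends to $1/(k+1)$, and $\kappa\le1/k$ for large $N$. Anchoring a detached tail of a graph $\Gamma$ at $v$ leaves $\alpha$ unchanged, and multiplies the partition function by
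$$1-\kappa\,p_v(\Gamma),\tag{7}$$
where $p_v=0$ if $v$ has been deleted.

*Step 2: costs do not depend on the anchors.* Let $T$ be a set that avoids the selected tails and does not depend on their anchors. By (7), moving one anchor changes $\log Z(G-T)$ by at most $\log2$. The Efron–Stein inequality then shows that
$$F_b(G-T)-F_b(\tilde G-T)\to0\quad\text{in probability, for }b=\beta'\text{ and }b=2\beta',$$
because $\sqrt n/\beta'\le2^{-\ell/2}$. In particular, on $\mathcal A$ both $D_{\beta'}(G)$ and $D_{\beta'}(\tilde G)$ are at most $K+1$, apart from an event of vanishing probability.

Whp the vertices of $s$ are not anchors of selected tails in either graph. The set $T$ in (5) is then determined by $G^\circ$ and $s$. Since $Y(G-R;T)=Y(G;R\cup T)-Y(G;R)$, on $\mathcal A$ we have
$$Y_\beta(G-R;T)\approx Y_{\beta'}(G-R;T)\approx Y_{\beta'}(\tilde G-R;T)\approx Y_\beta(\tilde G-R;T),$$
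with errors that vanish in probability. The first and last steps use Lemma 7. So on $\mathcal A$ we have $q_s(\tilde G-R)\le e^{-\beta\eta/2}$, apart from an event of vanishing probability. Averaging over the new anchors gives
$$\mathbf 1_{\mathcal A}\;\overline{q_s(G-R)}\to0\quad\text{in probability.}\tag{8}$$

*Step 3: averaged probabilities do not depend on $R$.* Condition on $j$, $G^\circ$ and $R$. The function $X=\beta Y_\beta(G;R)$ is symmetric in the anchors and is at most $2\beta|R|$. Its centred conditional expectations given single anchors are orthogonal, so
$$\mathrm{Var}\,\mathbb E[X\mid x_1]\le4\beta^2|R|^2/n .$$
This tends to zero in probability. Let $G^-$ be $G$ without the first anchor edge. By (7), $\mathbb E[X\mid x_1=v]$ equals a constant plus
$$\chi(v)=\overline{\log\big(1-\kappa p_v(G^-)\big)}-\overline{\log\big(1-\kappa p_v(G^--R)\big)} .$$
If $v\notin R$ is isolated in $G^\circ$, then $\chi(v)=O(n/N)$. Such vertices form a positive fraction of $B$. Since the variance of $\chi$ over $B$ vanishes, so does its mean square. In particular $\chi$ tends to zero in probability at the vertices of $s$.

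We have $|\log(1-\kappa p)+\kappa p|\le\kappa^2$ for $p\in[0,1]$. Restoring the first anchor edge conditions the Gibbs measure on an event of probability at least $1-\kappa$, and so changes each $p_v$ by at most $\kappa$. Hence
$$\big|\overline{p_v(G)}-\overline{p_v(G-R)}\big|\le4\kappa+|\chi(v)|/\kappa .$$
The same holds with $R'$ in place of $R$. Since $q_s$ involves at most two of the $p_v$, whp
$$\big|\overline{q_s(G-R)}-\overline{q_s(G-R')}\big|\le16/k+o(1).\tag{9}$$

*Step 4: conclusion.* By (8) and (9), the event $\mathcal A$ is contained, up to vanishing probability, in the event $\{\overline{q_s(G-R')}\le17/k\}$. The latter does not depend on the anchors. So the expectation in (6) is at most $17/k+o(1)$, and $k$ is arbitrary. ∎

### 4.3. The replica symmetric equations

We define cavity fields by averaging over $R$:
$$y(\Gamma;T)=\mathbb E_R\,Y_\beta(\Gamma-R;T),\qquad y_{u\to v}=y(G-v;\{u\}),\qquad h_v=1-\sum_{u\in\partial v}y_{u\to v}.$$
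Note that $y(\Gamma;T\cup T')=y(\Gamma;T)+y(\Gamma-T;T')$.

Deleting a vertex $w$ has the same effect on $y$ as conditioning on $w\in R$. Bessel's inequality for the independent variables $\mathbf 1\{w\in R\}$ therefore gives
$$\frac1N\sum_w\big(y(\Gamma-w;T)-y(\Gamma;T)\big)^2\le\frac{4|T|^2}{M}.\tag{10}$$

Call a family $(\xi)$ indexed by vertices or directed edges *negligible* if
$$N^{-1}\,\mathbb E\Big[\mathbf 1\{D_\beta(G)\le K\}\sum|\xi|\Big]\to0$$
when first $N\to\infty$ and then $M\to\infty$. Below, $p_v=p_v(G)$.

**Lemma 9.** *The following families are negligible:*
$$(h_v)_+-h_vp_v,\qquad y_{u\to v}(1-p_u-p_v),\qquad y_{v\to u}-(h_v+y_{u\to v})_+ .\tag{11}$$
*Moreover, let $\mu_G$ be the empirical law of the numbers $y(G;\{u\})$. For every Lipschitz function $\phi:[0,2]\to[0,1]$, in the same limit,*
$$\frac1N\sum_v\prod_{u\in\partial v}\phi(y_{u\to v})-\exp\Big(-c\int(1-\phi)\,d\mu_G\Big)\to0\quad\text{in }L^2.\tag{12}$$

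*Proof.* We first show that the averaged fields are additive. Put $\Gamma=G-v$, list the neighbours $u_1,\dots,u_d$ of $v$ in random order, and let $T_i=\{u_1,\dots,u_{i-1}\}$. Then
$$\epsilon_v:=y(\Gamma;\partial v)-\sum_iy_{u_i\to v}=\sum_i\big[y(\Gamma-u_i;T_i)-y(\Gamma;T_i)\big].$$
Given $\Gamma$, $d$ and $T_i$, the vertex $u_i$ is uniform among the remaining vertices. By (10), $\mathbb E[|\epsilon_v|\mid d]\le Cd^2/\sqrt M$ for $d\le N/2$. Thus $(1+\deg v)\epsilon_v$ is negligible.

Next, consider the local field
$$\zeta=1-Y_\beta(G-R-v;\partial v),\qquad\mathbb E_R\,\zeta=h_v-\epsilon_v .$$
We may ignore the event that $R$ or $R'$ contains a vertex of the test under consideration, as it has probability $O(M/N)$. Then $p_v(G-R)=1/(1+e^{-\beta\zeta})$. So in $G-R$ test (a) has cost between $\zeta_+$ and $\zeta_++1/\beta$, and test (b) has cost at least $\zeta_-$. Since
$$(h_v)_+-h_vp_v=(h_v)_+(1-p_v)+(h_v)_-p_v,$$
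Jensen's inequality and Lemma 8 with $R'=\emptyset$ show that the first family in (11) is negligible. So is the second, because $y_{u\to v}\le y(G;\{u,v\})$, which is the mean cost of test (c).

For the third family, $\zeta_-\le2\deg v$ gives
$$\mathbb E_R\zeta_+-(\mathbb E_R\zeta)_+=\min(\mathbb E_R\zeta_+,\mathbb E_R\zeta_-)\le\big[2\deg v\cdot\mathbb E_R\zeta_+\cdot\mathbb P_R(\zeta<0)\big]^{1/2}.$$
When $\zeta<0$, test (a) has probability at least $1/2$. Lemma 8 with independent $R'$, and the Cauchy–Schwarz inequality, therefore show that
$$y(G;\{v\})-\big(1-y(G-v;\partial v)\big)_+$$
is negligible, for every value of $K$.

Apply this to the graph $G-u$. It is independent of the presence of the edge $uv$, and by (3) its deficit is at most $K+4$ whenever $D_\beta(G)\le K$. We find that $y_{v\to u}-\big(1-y(G-u-v;\partial v\setminus u)\big)_+$ is negligible. Finally,
$$1-y(G-u-v;\partial v\setminus u)=h_v+y_{u\to v}-\epsilon_v ,$$
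which proves the claim for the third family.

To prove (12), expand the square. Take distinct uniform vertices $v,w$, and put $\Gamma=G-v-w$. In the products belonging to $v$ and $w$, and in the exponential, replace each field of a vertex $u$ by $y(\Gamma;\{u\})$. By (10) the mean error is $O(M^{-1/2})+o(1)$. Given $\Gamma$, the neighbourhoods of $v$ and $w$ in $\Gamma$ are independent binomial sets. The two products are then independent, and each has mean equal to the exponential up to $O(1/N)$. ∎

### 4.4. The variational property

For a probability measure $\nu$ on $[0,1]$, let $S$ be the sum of the points of a Poisson process with intensity $c\nu$. Define the RS functional
$$\Phi(\nu)=\mathbb E(1-S)_++\frac c2\iint\min(y,y')\,\nu(dy)\,\nu(dy').$$
The interpolation method gives, for every $\nu$ and whp,
$$\alpha(G)/N\le\Phi(\nu)+o(1).\tag{13}$$
A proof is included in Appendix B.

We also use the sparsity of small sets. For every $\gamma>0$ there is an $\varepsilon(\gamma)>0$ such that whp every set of $s\le\varepsilon(\gamma)N$ vertices spans at most $(1+\gamma)s$ edges. Indeed, the expected number of exceptions is at most $\sum_s(eN/s)^s(ecs/2N)^{(1+\gamma)s}=o(1)$.

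By (4), the event $D_\beta(G)\le K$ has probability bounded away from zero. Taking first $M$ and then $N$ large, Markov's inequality lets us pick an outcome in this event for which any finite number of the preceding estimates hold to any prescribed accuracy. We do this along a countable dense family of functions $\phi$, and pass to a subsequence along which $\mu_G$ converges to a measure $\mu$. By (3), $\mu$ is supported on $[0,1]$. The result is a deterministic sequence of graphs and fields with the following properties.

- **(P1)** The fields entering a uniformly chosen vertex converge in law to a Poisson process with intensity $c\mu$, and the mean degree tends to $c$.
- **(P2)** The absolute values of each family in (11) sum to $o(N)$.
- **(P3)** For every $\gamma>0$ the sparsity bound eventually holds.
- **(P4)** $\limsup\alpha/N\le\inf_\nu\Phi(\nu)$.

By (P1), (P2) and the Mecke formula, the pair $(y_{u\to v},y_{v\to u})$ on a uniform directed edge converges to two independent variables. The first has law $\mu$, and the second has the law of $(1-S)_+$. Since the pair is exchangeable,
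$$\mu\text{ is the law of }(1-S)_+ ,\tag{14}$$
where $S$ is now formed with intensity $c\mu$. Furthermore, by the definition of $h_v$ and (P2),
$$\alpha\ge\sum_vp_v=\sum_vh_vp_v+\sum_{uv}\big(y_{u\to v}p_v+y_{v\to u}p_u\big)\ge\sum_v(h_v)_++\sum_{uv}\min(y_{u\to v},y_{v\to u})-o(N),$$
where $uv$ runs over the edges. The right-hand side is $N\Phi(\mu)-o(N)$. Together with (P4), this shows that $\mu$ minimizes $\Phi$.

## 5. Exclusion of the replica symmetric solutions

For $c>e$, equation (14) has solutions with fractional fields, as was noticed in [2]. Our fields are averages over $R$, so we cannot assume that they are integers. Let $\mu^\circ$ be the restriction of $\mu$ to $(0,1)$, and write $m_x=\mu(\{x\})$. By (14), $m_1=\mathbb P(S=0)>0$, and consequently $m_0>0$.

### 5.1. Discrete fields

**Lemma 10.** *If $c>e$, and $\mu$ satisfies (14) and minimizes $\Phi$, then $\mu^\circ$ is non-zero and has no atoms.*

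*Proof.* Let $\nu$ be a signed measure on $[0,1]$ of total mass zero, and put $\psi(s)=\nu((s,\infty))$. Replacing $\mu$ by $\mu+\varepsilon\nu$ convolves the law of $S$ with the convolution exponential of $c\varepsilon\nu$. By (14), for $t\ge0$,
$$\mathbb E(1-S-t)_+=\int(y-t)_+\,\mu(dy).$$
The first-order change of $\Phi$ therefore vanishes, because $(y-t)_++\min(y,t)$ does not depend on $t$. For the second order we use
$$\iint(y-s-t)_+\,\nu(ds)\nu(dt)=(\psi*\psi)(y),\qquad\iint\min(s,t)\,\nu(ds)\nu(dt)=\int\psi^2 .$$
This gives
$$\Phi(\mu+\varepsilon\nu)=\Phi(\mu)+\frac{c\varepsilon^2}{2}\Big[\int\psi^2+c\int\psi*\psi\,d\mu\Big]+O(\varepsilon^3).$$

Now take
$$\nu=\sum_au_a(\delta_{a+\eta}-\delta_a)+\sum_bw_b(\delta_{b-\eta}-\delta_b),$$
with non-negative coefficients, where the sums run over finitely many atoms $a<1$ and $b>0$ of $\mu$. For small $\varepsilon,\eta>0$, the measure $\mu+\varepsilon\nu$ is a probability measure on $[0,1]$. So the square bracket is non-negative.

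Divide it by $\eta$ and let $\eta\to0$. The functions $\eta^{-1}\psi*\psi$ are bounded and converge pointwise to $y\mapsto-2\sum_{a+b=y}u_aw_b$. Hence
$$2c\sum_{a,b}u_aw_b\,m_{a+b}\le\sum_au_a^2+\sum_bw_b^2 .\tag{15}$$
By monotone convergence this extends to infinitely many atoms.

If $\mu^\circ=0$, then (14) gives $m_1=e^{-cm_1}$. So $cm_1=W>1$, since $c>e$. This violates (15) with $u_0=w_1=1$.

Suppose next that $\mu^\circ$ has atoms, and let $b$ be one of them. Then $m_b=\mathbb P(S=1-b)$, and on this event the Poisson process has a point in $(0,1)$. By the Mecke formula,
$$m_b\le c\int m_{a+b}\,\mu^\circ(da)=c\sum_{0<a<1}m_a\,m_{a+b}.$$
The equality holds because the integrand vanishes outside a countable set. In (15), take $u_a=m_a$ and $w_b=m_b$ on the atoms of $\mu^\circ$, together with $u_0=t$ and $w_1=0$. Writing $\Sigma=\sum_{0<b<1}m_b^2>0$, we obtain $2\Sigma+2ct\Sigma\le2\Sigma+t^2$. This fails for small $t>0$. ∎

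### 5.2. Continuous fields

In the remaining case we use the geometry of the graph. The quantity $|h_v|$ is conserved along edges that carry two fractional fields. Its level sets split these edges into small subgraphs, which turn out to be too dense.

**Lemma 11.** *Properties (P1)–(P3) cannot hold if $\mu^\circ$ is non-zero and has no atoms.*

*Proof.* Consider the limiting picture at the head $v$ of a uniform directed edge. The field $a$ entering along this edge has law $\mu$. The other entering fields form an independent Poisson process $\Pi$ with sum $S$. Put $b=1-S$, so that $h_v=b-a$. Let $n$ be the number of non-zero points of $\Pi$.

On $(0,1)$ the law of $b$ is $\mu^\circ$. The part $\mu_1$ of this law that comes from $n=1$ is $\lambda=cm_1$ times the reflection of $\mu^\circ$ about $1/2$. Thus $\lambda\le1$. If $\lambda=1$, then $\mu^\circ=\mu_1$ is symmetric, and $\mathbb P(n\ge2,\,S<1)=0$. The latter forces $\mu^\circ((0,\frac12))=0$, so $\mu^\circ$ would be an atom at $1/2$. Hence $\lambda<1$.

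For $\eta>0$, the event
$$\mathcal F=\{0<a<1,\ 0<b<1,\ |a-b|<\eta\}$$
has positive probability. On any symmetric set we have $2\,\mu^\circ\otimes\mu_1\le\mu^\circ\otimes\mu^\circ+\mu_1\otimes\mu_1$, because $\mu^\circ-\mu_1$ is a positive measure. Reflection preserves $|a-b|$, so
$$\mathbb P(n=1\mid\mathcal F)\le(1+\lambda^2)/2 .$$

On $\mathcal F$, let $d$ be the number of edges at $v$ whose two fields both lie in $(0,1)$. A non-zero point $y$ of $\Pi$ is less than $1$, and its outgoing field is $(b-a+y)_+<1$. So $d=1+n$, unless $\Pi$ has a point in $(0,a-b]$. Removing such a point replaces $b$ by a number in $(b,a]$, and therefore preserves $\mathcal F$. By the Mecke formula, this exception has conditional probability at most $c\mu((0,\eta))$. Thus
$$\mathbb E\Big[\frac2d\,\Big|\,\mathcal F\Big]\le1-\frac{1-\lambda^2}{6}+2c\,\mu((0,\eta))<1,\tag{16}$$
provided that we fix $\eta$ small enough.

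In the finite graphs, let $E_\tau$ be the set of edges whose two fields lie in $(\tau,1-\tau)$ and differ by less than $\eta$. Let $V_\tau$ be the set of their end points. The ratio $|V_\tau|/|E_\tau|$ is the mean, over the directed edges of this subgraph, of $2$ divided by the degree of the head in the subgraph. By (P1), (P2) and the absence of atoms, this ratio converges, and its limit tends to the left-hand side of (16) as $\tau\to0$. So there are $\tau,\gamma>0$ such that $|V_\tau|$ is of order $N$ and eventually
$$|E_\tau|\ge(1+2\gamma)|V_\tau|.\tag{17}$$

Label each edge of $E_\tau$ by the absolute difference of its fields. The limiting law of the labels has no atoms. We can thus divide $[0,\eta)$ into finitely many intervals, each eventually containing the labels of fewer than $\varepsilon(\gamma)N/2$ edges. By (P3), the number of edges in each class is at most $1+\gamma$ times the number of their end points.

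By (P2), all labels at a typical vertex $v$ are asymptotically equal to $|h_v|$. So only $o(N)$ vertices meet more than one class. Summing over the classes gives $|E_\tau|\le(1+\gamma)|V_\tau|+o(N)$, contrary to (17). ∎

Lemmas 10 and 11 contradict the conclusion of section 4.4. Hence (4) is false, and Proposition 6 is proved.

## 6. Application to the dynamics for $c>e$

It remains to convert Proposition 6 into a time bound. We use the density-of-states argument of Sasaki [18]; see also Cain *et al* [19], where $\rho(G)$ plays the same role.

*Proof of Theorem 2, and of Theorem 3 for $c>e$.* We may assume that $L\ge0$. Put $\beta_0=4L+(\log N)^2$. Whp $D_{\beta_0}(G)\ge K+1$. By Markov's inequality, the hard-core measure at $\beta_0$ then gives the event $|I|\ge\alpha-K$ probability at most
$$e^{-\beta_0(\alpha-K)}\,\frac{Z_{2\beta_0}}{Z_{\beta_0}}=e^{-\beta_0(D_{\beta_0}-K)}<\frac1{N+1}.$$
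So the most likely size $k$ satisfies $k<\alpha-K$, and $i_{k+d}\le e^{-\beta_0d}\,i_k$ for all $d\ge1$. In particular $\rho(G)\ge e^{\beta_0}\ge e^L$.

Let $\mathcal U=\{I:H(I)<-k\}$. This set contains every state with $H\le-\alpha+K$. Given $I\in\mathcal U$, remove one end of each uncovered edge. This leaves an independent set of size $k+d$ with $d>(J-1)e(I)$; for $J=\infty$ we simply have $d\ge1$ and $e(I)=0$. Therefore
$$|\mathcal U|\le i_k\sum_{d\ge1}e^{-\beta_0d}(N+1)^{d/(J-1)}\le i_k\,e^{-3\beta_0/4}.$$

Now fix any $\beta\ge0$. Let $P$ be a transition matrix that is reversible for $e^{-\beta H}$ and is bounded off the diagonal by a symmetric stochastic matrix. This includes a single Glauber update at a random vertex, and every Metropolis chain with symmetric proposals.

Start from the Gibbs measure $\nu$ conditioned on the complement of $\mathcal U$. The $i_k$ independent sets of size $k$ have the largest weight there, so $\nu(I)\le1/i_k$ for all $I$. By reversibility, the law of the chain killed on entering $\mathcal U$ stays below $\nu$. The probability of entering $\mathcal U$ for the first time at any given step is thus at most
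$$\sum_{I\notin\mathcal U,\ I'\in\mathcal U}\nu(I)P(I,I')\le|\mathcal U|/i_k\le e^{-3\beta_0/4}.$$
The expected number of steps by time $e^L$ is at most $Ne^L$, and $Ne^{L-3\beta_0/4}\le e^{-L}$ for large $N$. Some initial state in the support of $\nu$ does no better than this average. ∎

## 7. Discussion

We have shown that $c=e$ separates polynomial from at least stretched-exponential solution times for the Glauber algorithm, when the temperature is constant and chosen optimally, and the initial state is the worst one. For $c<e$, every defect can be repaired within a region of logarithmic size, across a bounded barrier. The residual cover density observed in [6] in this region is therefore an effect of the schedule, and can be made arbitrarily small in a time independent of $N$.

For $c>e$, no constant temperature works from all initial states. Unless $\beta$ is at least of order $\sqrt N$, the Gibbs measure gives the ground states negligible weight. At lower temperatures the jump in the density of states remains, and non-local symmetric moves do not remove it. The proof did not require the value of the optimum or any assumption on the form of replica symmetry breaking.

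Several questions remain open. Theorem 2 concerns solution up to a bounded additive error, and does not exclude good approximations to the cover density. It also does not treat a cooling schedule, or a prescribed start such as the random one used in [6]. We do not know the behaviour at $c=e$, the best exponents in Theorem 1, or whether $\sqrt N$ is the true order of $\log\rho(G)$ above $e$.

## Appendix A. Averaging over disorder: the size of the cells

Here we prove Lemma 4.

*Warnings.* Say that $u$ *warns* its neighbour $v$ at level $s\ge1$ if every $w\in\partial u\setminus v$ is warned at level $s-1$ by a vertex other than $u$. There are no warnings at level $0$. We claim that if $u$ warns $v$ at level $s$, then $v$ is deleted by round $s$, either as a support or paired with $u$.

By induction, each $w\in\partial u\setminus v$ is deleted by round $s-1$, and is not a leaf paired with $u$. There are three cases.

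- If $u$ was deleted before round $s$ as a leaf, then $v$ was deleted as a support.
- If $u$ was deleted before round $s$ as a support, then its leaf must be $v$.
- If $u$ is present at the start of round $s$, then either $v$ has already been deleted as a support, or $u$ is now a leaf attached to $v$.

Each case gives the claim. So no vertex of $G_r$ is warned at level $r$.

On a Galton–Watson tree with Poisson($c$) offspring, let $\varphi_s$ be the probability that the root warns an added parent at level $s$. Let $\psi_s$ be the probability that no child warns the root at level $s$. Then
$$\varphi_0=0,\qquad\psi_s=e^{-c\varphi_s},\qquad\varphi_{s+1}=e^{-c\psi_s}.$$
The map $x\mapsto\exp(-ce^{-cx})$ has derivative at most $c/e<1$. So both sequences tend to $e^{-W}=W/c<1/c$.

In a tree, no vertex can both warn its parent and be warned by a child, since that child would have the same two properties with a smaller sum of levels. Thus the root neither warns nor is warned at level $r$ with probability $\psi_r-\varphi_r$.

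Choose $q$ with $e^{-W}<q<\min(1,1/c)$. Then choose $x>0$, and then $\delta\in(0,q)$, so small that
$$\gamma_0=c\,\big[\delta+q(e^x-1)\big]/x<1 .$$
Choose $r$ with $\psi_r<q$ and $\psi_r-\varphi_r<\delta$. Fix $\gamma\in(\gamma_0,1)$, and let $\ell_0=\lceil2\log N/\log(1/\gamma)\rceil$.

*Subtrees of $G_r$.* Fix a labelled tree $\tau$ with $2\le\ell\le\ell_0$ vertices, and condition on its presence in $G$. From each vertex $v$ of $\tau$ in turn, grow a breadth-first tree $T_v$ of depth $2r$, using only vertices that are outside $\tau$ and have not been used before. Except with probability $N^{-\omega(1)}$, all these trees have at most $N^{1/10}$ vertices. As long as this holds, the conditional law of the next tree is within $o(1)$ of the Galton–Watson law in total variation.

Say that $v$ *passes* if it is not warned at level $r$ within $T_v$ and if, in case $v$ is a leaf of $\tau$, it does not warn an added parent at level $r$ either. The conditional probability of passing is at most $\delta$ for leaves of $\tau$, and at most $q$ for its other vertices.

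The unexamined pairs of explored vertices are still independent. For fixed $K_1$, they contain $K_1$ or more edges with probability at most $N^{-K_1/2}$. If $\tau\subseteq G_r$, every $v$ whose tree meets none of these extra edges must pass. Hence
$$\mathbb P(\tau\subseteq G_r\mid\tau\subseteq G)\le\Big(\frac{\ell+1}{\delta}\Big)^{2K_1}\delta^{\,l(\tau)}q^{\,\ell-l(\tau)}+2N^{-K_1/2},$$
where $l(\tau)$ is the number of leaves. By Prüfer's encoding, the sum of $\delta^{l(\tau)}q^{\ell-l(\tau)}$ over the trees on a given vertex set is
$$(\ell-2)!\,[z^{\ell-2}]\big(\delta+q(e^z-1)\big)^\ell\le(\ell-2)!\,x^2(\gamma_0/c)^\ell .$$
So the expected number of $\ell$-vertex subtrees of $G_r$ is at most
$$CN(\ell+1)^{2K_1}\gamma_0^\ell+CN(ec)^\ell N^{-K_1/2}\le CN\gamma^\ell,$$
if $K_1$ is large enough. Whp, therefore, all cells have fewer than $\ell_0$ vertices. Also, for $\ell\le\ell_0$, the expected number of cells with at least $\ell$ vertices is at most $CN\gamma^\ell$.

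*Neighbourhoods.* The expected number of $s$-vertex subtrees of $G$ is at most $(N/c)(ec)^s$. The volume of such a tree is at most $3s+2X$, where $X$ is dominated by a binomial variable with parameters $sN$ and $c/N$. Since $\mathbb Ee^X\le e^{(e-1)cs}$, there is a constant $C_1>1$ such that, for all $m$,
$$\mathbb E\,\#\{S\text{ connected}:\ |S|\le m/C_1,\ \mathrm{vol}(S)\ge m\}\le CNe^{-m/4}.\tag{A.1}$$

Suppose that $m(Q)\ge m$. Let $S_i$ be the set of vertices within distance $i$ of $Q$, and put $m_i=mC_1^{\,i-4r}$. Take the first $i\ge0$ with $\mathrm{vol}(S_i)\ge m_i$; then $i\le4r$. Since $|S_i|\le\mathrm{vol}(S_{i-1})$ for $i\ge1$, either $|Q|>m_0/C_1$, or $S_i$ is counted in (A.1) with parameter $m_i$. Each such set contains at most $m$ cells.

It follows that, for some $\theta>0$, the expected number of cells with $|Q|<\ell_0$ and $m(Q)\ge m$ is at most $CNe^{-2\theta m}$. Thus $\Lambda_0$ is bounded in probability. In particular, whp every $B(Q)$ has at most $(2/\theta)\log N$ vertices.

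Finally, the expected number of connected sets of size $s\le(2/\theta)\log N$ with more than $K_0$ independent cycles is at most $\sum_s(N/c)(ec)^s(cs^2/N)^{K_0}$. This tends to zero when $K_0$ is large. ∎

## Appendix B. The interpolation bound

Here we prove (13). It is a zero-temperature case of the method of Franz and Leone [20] and Panchenko and Talagrand [21]; see also [22].

For $t\in[0,1]$, take a Poisson($tcN/2$) number of edges with independent uniform end points. Take also a Poisson($(1-t)cN$) number of fields, each with law $\nu$ and placed at a uniform vertex. Give each vertex the weight $1$ minus the sum of its fields. Let $F$ be the largest weight of an independent set, where a vertex with a loop is forbidden.

Let $b_v\in[0,1]$ be the decrease in $F$ caused by forbidding $v$, and let $\sigma$ be the empirical law of the $b_v$. Adding an edge $uv$ lowers $F$ by $\min(b_u,b_v)$. Adding a field $y$ at $v$ lowers it by $\min(b_v,y)$. The bilinear form
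$$(\sigma,\nu)=\iint\min(y,y')\,\sigma(dy)\,\nu(dy')=\int_0^1\sigma((s,1])\,\nu((s,1])\,ds$$
is positive semidefinite. Therefore
$$\frac{d}{dt}\,\frac{\mathbb EF}{N}=\mathbb E\Big[-\frac c2(\sigma,\sigma)+c\,(\sigma,\nu)\Big]\le\frac c2\,(\nu,\nu).$$

At $t=0$ we have $\mathbb EF/N=\mathbb E(1-S)_+$. At $t=1$ the multigraph can be coupled with $G$ so that they differ in $O(1)$ edges on average. Hence $\mathbb E\alpha\le N\Phi(\nu)+O(1)$. Concentration of $\alpha$, by the vertex exposure martingale, gives (13). ∎
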